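\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Obj}{\text{Obj}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}

\begin{document}

\title{Misclassification by Set Cover:\\ Lower Bounds for the Prototype Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The prototype vector machine (PVM) selects prototypes by covering the training data with equal balls, and it includes 1-NN among its tunings. We show that in the worst case no tuning improves on 1-NN. We consider two classes, Euclidean distance, and prototypes chosen from the training points, discarding candidates whose gain is exactly zero. For every $r\in(0,1/2)$ and $\delta>0$ we construct a singular distribution with Bayes risk $r$, in dimension $O_\delta(\log(1/r))$, with the following property. With probability tending to one, every choice of radius and penalty gives risk at least $2r(1-r)-\delta$, matching the Cover--Hart upper bound. Moreover, if the number of prototypes tends to infinity but is $o(n)$, the risk is at least $1-r-\delta-o(1)$, nearly the largest risk that any classifier can have. These bounds hold for both the exact solution and the greedy algorithm. A second construction shows that both are inconsistent under every tuning even on the real line.
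\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $(\x_1,y_1),\ldots,(\x_n,y_n)$ be independent copies of a pair $(X,Y)$ in $\RR^p\times\{-1,1\}$. A prototype method replaces this sample by two finite sets $\P=(\P_{-1},\P_1)$ and gives a new point $\x$ the class $\hat c(\x)$ of its nearest prototype. We write $|\P|$ for the total number of prototypes and
$$R(\P)=P(\hat c(X)\ne Y\mid\text{training data})$$
for the risk. If $r$ is the Bayes risk, then every classifier has risk between $r$ and $1-r$.

The \emph{prototype vector machine} (PVM) of \citet{BT09,BT11} chooses $\P$ by solving a set cover problem with a radius $\epsilon$ and a penalty $\lambda$. For very small $\epsilon$ and $\lambda$ it is the 1-nearest-neighbor rule (1-NN), whose limiting risk is at most $2r(1-r)$ \citep{CH67}. With a larger radius, Bien and Tibshirani obtained a lower test error than 1-NN on handwritten digits while discarding most of the sample. One would like to turn this into a theorem. Each ball pools many labels, and the familiar rules that pool nearby labels attain the Bayes risk for every distribution on $\RR^p$.

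In this paper, we show that there is no such theorem for the PVM. Even if an oracle picks $\epsilon$ and $\lambda$ to minimize the true risk, the best distribution-free guarantee is the one inherited from 1-NN. Tunings that compress the data can do far worse: they can contradict the Bayes rule on almost the entire population.

In Section~\ref{sec:bounds}, we state the lower bounds. Section~\ref{sec:build} describes the two distributions behind them, and Section~\ref{sec:sharp} gives matching upper bounds. Section~\ref{sec:related} reviews related work. The proofs are in the Appendix. We first recall the method.

\subsection{The PVM integer program}

Let $B_\epsilon(\z)$ be the open Euclidean ball of radius $\epsilon$ about $\z$. The candidate prototypes are the distinct training locations, which is the PVM's default, and each may serve either class. Given $\epsilon>0$ and $\lambda\ge0$, the PVM minimizes
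\begin{align*}
\Obj(\P)={}&\#\Big\{i:\x_i\notin\bigcup_{\z\in\P_{y_i}}B_\epsilon(\z)\Big\}\\
&+\sum_{y}\sum_{\z\in\P_y}\#\{i:\x_i\in B_\epsilon(\z),\ y_i\ne y\}+\lambda|\P|.
\end{align*}
The empty solution has objective $n$. The \emph{greedy algorithm} starts there and repeatedly adds the prototype that lowers the objective most, stopping when none lowers it. Bien and Tibshirani also propose randomized rounding of the linear programming (LP) relaxation.

The \emph{gain} of $\z$ for class $y$ is the improvement it yields when used alone:
$$G_y(\z)=\sum_{i:\,\x_i\in B_\epsilon(\z)}y\,y_i\;-\;\lambda .$$
We need three conventions. Ties in distance go to the prototype that appears first in the sample. An empty $\P$ gives a constant classifier. Finally, pairs $(\z,y)$ with gain exactly zero are discarded. Such pairs exist only when $\lambda$ is an integer, they never lower the objective, and the greedy algorithm already ignores them. (Without this convention, $\lambda=1$ and a tiny radius would make every subset of a sample of distinct points optimal.)

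\section{Lower bounds on the risk}
\label{sec:bounds}

Our main result uses little about how the problem is solved. We call $\P$ \emph{admissible} for $(\epsilon,\lambda)$ if
\begin{enumerate}
\item[(A1)] $\Obj(\P)\le2n$,
\item[(A2)] $G_y(\z)>0$ for every $\z\in\P_y$, and
\item[(A3)] $\z\in\P_y$ whenever $G_y(\z)>0$ and $\z$ is the only training location in $B_\epsilon(\z)$.
\end{enumerate}
Exact and greedy solutions are admissible. Their objective is at most $n$. Adding a prototype never improves the objective by more than its gain. A location as in (A3) lies in no other candidate's ball, so adding it improves the objective by exactly its gain.

For the same reasons, an optimal LP solution gives weight zero to pairs of negative gain and weight one to the pairs in (A3). A rounded solution is therefore admissible whenever its objective is at most $2n$. Since one rounding has expected objective at most $n+n/e$ \citep{BT09}, the best of $B$ roundings at a given tuning violates (A1) with probability at most $0.7^B$.

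\begin{theorem}
\label{thm:main}
Let $r\in(0,1/2)$ and $\delta>0$. There are a dimension $p\le C_\delta\log(1/r)$, a compactly supported distribution on $\RR^p\times\{-1,1\}$ with Bayes risk $r$, and an integer $M$ such that the following holds with probability tending to one as $n\to\infty$. For all $\epsilon>0$, all $\lambda\ge0$ and all admissible $\P$,
\begin{enumerate}
\item[(a)] $R(\P)\ge 2r(1-r)-\delta$;
\item[(b)] $R(\P)\ge 1/2-\delta-2|\P|/n$;
\item[(c)] $R(\P)\ge 1-r-\delta-2|\P|/n$, provided $|\P|>M$.
\end{enumerate}
Here $C_\delta$ depends only on $\delta$.
\end{theorem}

The distribution does not change with $n$. The bounds hold for all tunings at once, so they apply in particular to cross-validation. For illustration, take $r=0.01$ and $\delta$ very small. Then 1-NN errs about 2\% of the time. Every PVM solution that keeps a vanishing fraction of the sample errs at least about half the time, and if its number of prototypes also grows, it errs about 99\% of the time.

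A smaller gap is present already in one dimension.

\begin{theorem}
\label{thm:line}
For every $r\in(0,1/2)$ there is a compactly supported distribution on $\RR\times\{-1,1\}$ with Bayes risk $r$ such that, with probability tending to one,
$$R(\P)\ge r+\frac{r(1-2r)}{100}$$
for all $\epsilon>0$, all $\lambda\ge0$, and every exact or greedy solution $\P$.
\end{theorem}

\section{Building the distribution: two constructions}
\label{sec:build}

The PVM objective does not record what happens to a point once it is left uncovered, although the nearest prototype still classifies it. To exploit this, we want a distribution that
\begin{enumerate}
\item[(a)] makes part of the data too expensive to cover, at every small radius,
\item[(b)] places a light, isolated atom of the opposite class, a \emph{decoy}, beside that part,
\item[and (c)] is so uneven that no single penalty can remove the decoys while keeping the useful prototypes near them.
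\end{enumerate}
Our two constructions share a framework, and differ mainly in how they achieve (a).

\subsection{Bulk and decoys}

Let $\A$ be a finite alphabet containing the letter $0$. Its letters have positive probabilities $\pi_a\le1/2$, which take exactly two distinct values. Let $m$ be the law of an infinite word $\omega$ with independent letters. We write $\omega|\ell$ for the first $\ell$ letters, and $m(v)$ for the probability that $\omega$ begins with the finite word $v$. Fix $L\ge1$ and a nonempty set $\W\subseteq\A^L$.

A \emph{scaffold} assigns a \emph{bulk point} $F(\omega)\in\RR^p$ to each infinite word, and a \emph{decoy} $s(v,w)\in\RR^p$ to each finite word $v$ and each $w\in\W$. We call both kinds of points \emph{sites}. The \emph{address} of $F(\omega)$ is $\omega$. The decoy $s(v,w)$ has address $vw000\cdots$ and \emph{level} $|v|$. The \emph{cell} $[v]$ consists of all $F(\omega)$ and $s(v',w)$ for which $\omega$ or $v'$ begins with $v$. We require constants $\rho\in(0,1)$ and $C,h>0$ such that
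\begin{enumerate}
\item[(S1)] each cell $[v]$ has diameter at most $C\rho^{|v|}$, and two sites whose addresses have a longest common prefix of length $\ell$ are at least $\rho^\ell/C$ apart;
\item[(S2)] a decoy of level $j$ is at least $h\rho^j$ from every other site.
\end{enumerate}

Take $J$ copies of a scaffold, scale the $i$th by $\rho^{i/J}$, and place them at mutual distance at least $1$. Give copy $i$ a \emph{sign function} $\sigma_i$ with values $\pm1$ that depends only on the first $K_i$ letters of the address. Fix $0<\theta<\min(1/4,1-2r)$ and put $r'=r/(1-\theta)<1/2$. An observation is generated as follows:

\vskip .1in
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\begin{enumerate}
\item Choose a copy $i$ uniformly, and draw $\omega\sim m$.
\item With probability $1-\theta$, let $X$ be the bulk point $F(\omega)$ of that copy. Let $Y=\sigma_i(\omega)$, flipped with probability $r'$.
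\item Otherwise draw $j\ge0$ with probability $1/((j+1)(j+2))$ and $w$ uniformly from $\W$. Let $X$ be the decoy $s(\omega|j,w)$, and let $Y$ be the opposite of the sign of its address.
\end{enumerate}
\end{minipage}}
\vskip .1in

The Bayes risk is $(1-\theta)r'=r$. We say that a word $\omega$ is \emph{misclassified} in copy $i$ if $\hat c(F(\omega))\ne\sigma_i(\omega)$. Let $e_i$ be the $m$-measure of these words and $\bar e=J^{-1}\sum_ie_i$. Counting only the errors on bulk points gives
\begin{equation}
\label{eq:risk}
R(\P)\ge r+(1-2r)\bar e-\theta .
\end{equation}

Property (c) comes from the unequal letter probabilities. A decoy of level $j$ is lighter than its cell by a factor of order $j^2$, while the masses of typical cells of that level differ by factors of $e^{\Theta(\sqrt j)}$. A given penalty is therefore either negligible near a typical point or so large that only decoys survive there. The sign functions handle solutions with few prototypes, which cannot follow a sufficiently irregular pattern of signs.

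\subsection{A construction on the line}
\label{sec:line}

Take $\A=\{-3,-1,0,1,3\}$. The two outer letters have probability $u=r/4$ each, and the three inner letters have probability $b=(1-r/2)/3$ each. With $\rho=1/100$, $L=1$ and $\W=\{-3,3\}$, define, for finite or infinite words,
$$F(\omega)=\sum_{\ell\ge1}\rho^{\ell-1}\omega_\ell,\qquad s(v,\pm3)=F(v)\pm6.5\,\rho^{|v|}.$$
At a radius between $2.2$ and $2.8$, a prototype near $1$ covers all five clusters except the light one near $-3$. Covering that one as well would mean paying twice for the label noise near $-1$, which is not worthwhile. The uncovered cluster is then closer to the decoy at $-6.5$ than to the prototype. This picture repeats inside every cell, and the scalings $\rho^{i/J}$ ensure that every small radius meets it in about 5\% of the copies.

\subsection{A construction in higher dimension}
\label{sec:high}

To leave nearly everything uncovered, take $\A=\{0,1,\ldots,q\}$ and $\W=\{1,\ldots,q\}^L$. The letter $0$ has a small probability $\beta$, and each other letter has the much smaller probability $(1-\beta)/q$. Put $\tau=3/4$, $\rho=\sqrt\tau$ and $a_\ell=\rho^{\ell-1}/2$, so that $\sum_{\ell>j}a_\ell^2=\tau^j$. In a Hilbert space with orthonormal vectors $\mathbf e_v$ and $\mathbf e_{v,w}$, define, again for finite or infinite words,
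\begin{equation}
\label{eq:hilbert}
F(\omega)=\sum_{\ell:\,\omega_\ell\ne0}a_\ell\,\mathbf e_{\omega|\ell},\qquad
s(v,w)=\frac{F(v)+F(vw)}2+a_{|v|+1}\,\mathbf e_{v,w}.
\end{equation}
We show in the Appendix that these sites can be moved into $\RR^p$ with little distortion.

A run of zeros creates a tight cluster at the center $F(v)$ of a cell. This cluster is a small part of $[v]$, but it far outweighs any one subcell $[va]$ with $a\ne0$. A prototype close enough to protect a typical point from its decoy must have such a cluster in its ball, and so must pay for the label noise there. The cost greatly exceeds the mass protected. Hence no solution with objective $O(n)$ protects more than a small part of the population.

\section{Sharpness considerations}
\label{sec:sharp}

We prove the following elementary upper bounds in the Appendix.

\begin{proposition}
\label{prop:upper}
Consider any distribution on $\RR^p\times\{-1,1\}$ with Bayes risk $r>0$.
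\begin{enumerate}
\item[(i)] If $\lambda=1/n$ and $\epsilon$ is below the smallest positive interpoint distance, exact and greedy solutions satisfy $\limsup E[R(\P)]\le2r(1-r)$.
\item[(ii)] For $\lambda=\sqrt n$ and a suitable fixed $\epsilon$, exact solutions satisfy $|\P|\le\sqrt n$ and $R(\P)\le2(3^p+1)r+o_P(1)$.
\item[(iii)] If $X$ has a density, $\epsilon_n\to0$, $n\epsilon_n^{2p}\to\infty$ and $\lambda_n\le\sqrt n$, exact and greedy solutions satisfy $R(\P)\to r$ in probability.
\end{enumerate}
\end{proposition}

Thus none of the three risk levels in Theorem~\ref{thm:main} can be raised. The level $2r(1-r)$ is matched by (i). The level $1/2$ is matched by a single ball containing the whole sample, and no classifier has risk above $1-r$. By (ii), part (b) with $\delta\le1/4$ forces $3^p\ge1/(8r)-1$, so the dimension in Theorem~\ref{thm:main} has the optimal order as $r\to0$. By (iii), no two-class counterexample can have a density.

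\section{Related Work}
\label{sec:related}

The bound of \citet{CH67} holds for all distributions on $\RR^p$ \citep{Stone77,Devroye81}, and \citet{Stone77} showed that $k$-NN is universally consistent there when $k\to\infty$ and $k/n\to0$. \citet{DGL96} treat condensed and edited rules. They also present the classical use of random signs in lower bounds, which we borrow in Claim~\ref{cl:few}.

The closest positive results concern prototypes labeled by a vote in their Voronoi cells. \citet{KSW17} take the prototypes to be a net of the sample and prove consistency in bounded spaces of finite doubling dimension. \citet{HKSW21} and \citet{GW21} give prototype rules that are universally consistent in every separable metric space, and \citet{KW22} study their error and compression rates. So our distributions can be learned by nearest-prototype classifiers. The failure belongs to the covering criterion. Similar criteria appear in \citet{MS02} and \citet{Priebe03}. We know of no published lower bound on the risk of the optimally tuned PVM.

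The closest negative results are infinite-dimensional. They rest on measures, first built by \citet{Preiss79}, for which the Lebesgue differentiation theorem fails. Such measures defeat $k$-NN \citep{CG06,CKP20} and certain Voronoi rules \citep{KSW17}. Our heavy cluster at each node of a tree is an idea taken from Preiss's example. In $\RR^p$, however, the differentiation theorem always holds, and small balls about typical points have the correct majority. Our clusters therefore carry the correct label and act only through their cost. The errors are caused by decoys whose relative mass tends to zero. Finally, our passage to finite dimension reuses directions across distant scales and locations, as in \citet{Assouad83}.

\section{Discussion}

We have determined the worst-case limiting risk of the optimally tuned two-class PVM over Euclidean distributions with Bayes risk $r$, when the dimension is unrestricted. It is $2r(1-r)$, the same as for 1-NN. Better optimization cannot help, since the bounds apply to exact solutions.

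Our distributions are singular, and the sample sizes needed by the proofs are enormous. The results limit what can be guaranteed, and do not predict poor performance on ordinary data. The constant in Theorem~\ref{thm:line} has not been optimized. We have also not treated two variants suggested by \citet{BT09}: candidates away from the training points, and balls defined by ranks of distances. It would be interesting to know whether the second is universally consistent for two classes.

\appendix

\section{Reduction to small radii and penalties}
\label{app:reduce}

In this section and the next, we fix any scaffold, the parameters $r,J,\theta$, and a tolerance $\delta_0>0$. Constants may depend on these, but not on the sign functions. Note that the law of $X$ does not involve the signs.

Consider the events $\{X\in S,\,Y=y\}$ of probability at least $(\log n)^2/n$, where $S$ is a cell, the bulk part of a cell, or a single decoy. There are $O(n\log n)$ of them, since cells of one length are disjoint and $P(X\in[v])\le m(v)\le2^{-|v|}$. By the Chernoff and union bounds, with probability tending to one,
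\begin{equation}
\label{eq:counts}
\text{each of their sample counts is $1\pm(\log n)^{-1/4}$ times its mean.}
\end{equation}
We assume (\ref{eq:counts}), and that $n$ is large, in all arguments about samples from these distributions.

\begin{claim}
\label{cl:few}
For every $M$ and every copy $i$, there are $K_i$ and $\sigma_i$ such that $e_i\ge1/2-\delta_0$ for every rule with at most $M$ prototypes.
\end{claim}

\begin{proof}
Such a rule is determined by the prototypes' classes, their order in ties, and the signs of fewer than $M^2$ affine functions. The number of labelings that these rules induce on $N$ points is therefore bounded by a polynomial in $N$.

For each word $v$ of length $K$, independently draw a uniform sign $\sigma_v$ and a point $\xi_v$ from the bulk distribution conditioned on $[v]$. By Jensen's inequality and the maximal inequality for finitely many sub-Gaussian sums,
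\begin{align*}
E_\sigma\sup_{\hat c}\sum_v\sigma_vm(v)E_\xi[\hat c(\xi_v)]
&\le E_\xi E_\sigma\sup_{\hat c}\sum_v\sigma_vm(v)\hat c(\xi_v)\\
&=O\Big(\sqrt{K\textstyle\sum_vm(v)^2}\Big)=O\big(\sqrt{K2^{-K}}\big).
\end{align*}
The sum on the left equals $1-2e_i$. Take $K$ large, and fix signs for which the supremum is at most its mean.
\end{proof}

\begin{claim}
\label{cl:many}
For every $t>0$ there is $M(t)$, independent of the signs, such that every admissible solution with $|\P|>M(t)$ has $\epsilon\le t$ and $\lambda\le tn$.
\end{claim}

\begin{proof}
If $\lambda>tn$, then (A1) gives $|\P|\le2/t$. Suppose $\epsilon>t$, and fix $\ell$ with $C\rho^\ell<t$. All sites, apart from finitely many decoys, lie in cells of length $\ell$. A prototype in such a cell covers the whole cell. By (\ref{eq:counts}) it covers at least $cn$ points of the other class, where $c>0$ depends on $\ell$. By (A1) there are at most $2/c$ such prototypes.
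\end{proof}

We say that a statement holds \emph{in the fine regime} if, for every $K$, there is $t_K>0$ independent of the signs with the following property. With probability tending to one, the statement holds in every copy with $K_i\le K$, for all $\epsilon\le t_K$, all $\lambda\le t_Kn$, and all admissible solutions. We decrease $t_K$ whenever needed.

\section{Where the data are sparse}
\label{app:sparse}

Fix a copy $i$ and write $\sigma=\sigma_i$. Define its \emph{level} $j$ and \emph{phase} $\phi\in(\rho,1]$ by
$$\epsilon=\phi\,h\,\rho^{\,j+i/J}.$$
Across the $J$ copies, the values of $\log\phi$ are equally spaced modulo $\log(1/\rho)$. From now on we measure distances in units of $\rho^{i/J}$, so that $\epsilon=\phi h\rho^j$. By (S2), a decoy of level at most $j$ is alone in its ball and lies in no other site's ball. By (A2), it can be a prototype only for its own label.

Put
$$\Lambda=\max(1,\lfloor\lambda\rfloor),\qquad t=\Lambda/n,\qquad\Delta=(\log(1/t))^{1/4},$$
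and let $k(\omega)$ be the least $k$ with $m(\omega|k)\le te^\Delta$. Then $m(\omega|k(\omega))=\Theta(te^\Delta)$ and $k(\omega)=\Theta(\Delta^4)$, uniformly in $\omega$. In the fine regime, $j$, $\Delta$ and $k(\omega)$ are as large as we wish. In particular, other copies will be too far away to matter.

Let $\ell\le k(\omega)$. Each decoy $s(\omega|\ell,w)$ has probability $\Omega(te^\Delta/\Delta^8)$. If $v$ extends $\omega|\ell$ by at most $L$ letters, then each class has probability $\Omega(te^\Delta)$ in the bulk part of $[v]$. Both quantities exceed $te^{\Delta/2}$. This in turn exceeds $(\log n)^2/n$, as one sees by treating $t\ge n^{-1/2}$ and $1/n\le t<n^{-1/2}$ separately. So (\ref{eq:counts}) applies to all of these sets. In particular, each such decoy is observed more than $2\Lambda>\lambda$ times, and by (A3),
\begin{equation}
\label{eq:decoy}
s(\omega|\ell,w)\text{ is a prototype whenever }\ell\le\min(j,k(\omega)).
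\end{equation}

Call $\omega$ \emph{dense} if $k(\omega)\ge j$. This depends only on $\omega|j$. Let $d_i$ be the $m$-measure of the dense words.

\begin{claim}
\label{cl:sparse}
In the fine regime there is $\alpha_i\in[0,1-d_i]$ such that copy $i$ contains at least $n\alpha_i/(2J)$ prototypes, and the misclassified words that are not dense have measure at least
$$1-d_i-(1-r)\alpha_i-\delta_0 .$$
\end{claim}

\begin{proof}
Put $D=\lceil5\Delta\rceil$, and call $\omega$ \emph{sparse} if $j\ge k(\omega)+D$.

\emph{Few words are neither dense nor sparse.} If there is such a word, then $j=\Omega(\Delta^4)$. For all such words, $\log m(\omega|j)$ lies in one interval of length $O(\Delta)$. Since the letter probabilities take two values, $\log m(\omega|j)$ is an affine function, with fixed nonzero slope, of a binomial variable with $j$ trials. The atoms of that variable are $O(j^{-1/2})=O(\Delta^{-2})$. These words therefore have measure $O(1/\Delta)\le\delta_0/3$.

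\emph{Few words are crowded.} By (S1) there is a constant $k_0$ such that sites within $\max(C,h)\rho^\ell$ of each other share their first $\ell-k_0$ letters. Write $k=k(\omega)$ and $v_0=\omega|(k-k_0)$. We may assume $|v_0|\ge K_i$. Call $\omega$ \emph{crowded} if some cell $[v]$, with $v$ extending $v_0$ by $D$ letters, holds more than $\Lambda$ observations. Since $m(v)\le2^{-D}m(v_0)$ and $m(v_0)=O(te^\Delta)$, this has probability at most
$$\sum_v\binom n{\Lambda+1}m(v)^{\Lambda+1}
\le\sum_v\Big(\frac{e\,m(v)}t\Big)^{\Lambda+1}
\le\big(O(e^\Delta)\big)^{\Lambda+1}2^{-D\Lambda}\le e^{-\Delta\Lambda}.$$
The sum of these bounds over the integers $1\le\Lambda\le t_Kn$ tends to zero by dominated convergence, because $\Delta\ge1$ throughout and $\Delta\to\infty$ for each fixed $\Lambda$. By Fubini's theorem and Markov's inequality, with probability tending to one, the words that are crowded for some $\Lambda$ have measure at most $\delta_0/3$.

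Let $A$ be the set of sparse words that are not crowded, so that $m(A)\ge1-d_i-2\delta_0/3$. Fix $\omega\in A$. By (\ref{eq:decoy}), there is a prototype within $C\rho^k$ of $F(\omega)$. Hence the address of the nearest prototype begins with $v_0$.

Now let $\z$ be any site whose address begins with $v_0$, other than a decoy of level at most $j$. Its ball contains no such decoy, and all sites in the ball share their first $j-k_0\ge|v_0|+D$ letters. They therefore lie in one of the cells just considered, and so
\begin{equation}
\label{eq:light}
B_\epsilon(\z)\text{ holds at most $\Lambda$ observations.}
\end{equation}

\emph{The case $\lambda\ge1$.} Here $\Lambda\le\lambda$, so (\ref{eq:light}) and (A2) show that no such $\z$ is a prototype. The nearest prototype is then a decoy of level at most $j$, and its class is $-\sigma(\omega)$. All of $A$ is misclassified, and we take $\alpha_i=0$.

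\emph{The case $\lambda<1$.} Here $\Lambda=1$. By (\ref{eq:light}), (A2) and (A3), every training location whose address begins with $v_0$ is a prototype, for its own label only. Let $N(\omega)$ be the bulk observation nearest to $F(\omega)$, with ties broken by index. By (\ref{eq:counts}) the cell $[\omega|k]$ contains a bulk observation, so the address of $N(\omega)$ begins with $v_0$. The nearest prototype is thus either $N(\omega)$ or a decoy of class $-\sigma(\omega)$. It follows that $\omega$ is misclassified whenever the label of $N(\omega)$ was flipped.

Condition on the features. The map $N$ is now fixed, and $A$ depends only on $j$. It takes $O(\log n)$ different values, since every word is sparse once $j\ge\max_\omega k(\omega)+D$. For each of these,
$$m\{\omega\in A:\text{the label of }N(\omega)\text{ was flipped}\}$$
is a weighted sum of independent Bernoulli$(r')$ variables, with mean $r'm(A)$. The words of $A$ assigned to one observation share a prefix of length $\Omega(\log n)$. So each weight, and hence the variance, is at most $n^{-c}$ for some $c>0$. By Chebyshev's inequality and a union bound, with probability tending to one, each of these sums is at least $r\,m(A)-\delta_0/3$.

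Take $\alpha_i=m(A)$, which gives the required bound on the misclassified words. Finally, membership in $A$ depends only on $\omega|k(\omega)$. Thus $A$ corresponds to the bulk parts of disjoint cells to which (\ref{eq:counts}) applies. They contain at least $n\alpha_i/(2J)$ observations, and these are distinct prototypes.
\end{proof}

\section{Dense words on the line}
\label{app:line}

Consider the construction of Section~\ref{sec:line}. The cell $[v]$ lies within $6.5\rho^{|v|}$ of $F(v)$. In units of $\rho^{|v|}$, with origin $F(v)$, it consists of two decoys at $\pm6.5$ and five subcells lying within $0.065$ of $-3,-1,0,1,3$. Different subcells are at least $0.87$ apart, and the decoys are at least $3.435$ from all of them. Applying this to the proper prefixes of $v$ shows that all other sites are at least $87$ from $[v]$. Hence (S1) and (S2) hold, and we take $h=2.8$.

\begin{claim}
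\label{cl:line}
In the fine regime, if $\phi\ge11/14$ and $\P$ is an exact or greedy solution, then the misclassified dense words have measure at least $ud_i$.
\end{claim}

\begin{proof}
Let $v=\omega|j$ for a dense word $\omega$, and use the units above, in which $2.2\le\epsilon\le2.8$. Since $j\ge K_i$, the sign $\sigma$ is constant on $[v]$. A ball centered in subcell $a$ contains exactly the subcells $a'$ with $|a-a'|\le2$, and no ball centered at any other site meets the five subcells. So they form a separate part of the optimization problem.

Let $n_v=n(1-\theta)m(v)/J$. Decoys make up a fraction $O(1/j)$ of the probability of each subcell, and $\lambda/n_v=O(e^{-\Delta})$. By (\ref{eq:counts}), up to errors that are arbitrarily small multiples of $n_v$, the penalty is zero and subcell $a$ holds $(1-r')\pi_an_v$ points of class $\sigma$ and $r'\pi_an_v$ points of class $-\sigma$. By (A2), the subcells contain no prototype of class $-\sigma$. Neither algorithm puts two prototypes in one subcell, since the second has positive cost and covers nothing new.

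Suppose the prototypes occupy the set $T$ of subcells. Up to arbitrarily small error, they lower the objective by $n_v$ times
$$V(T)=(1-2r')\,\text{cover}(T)-r'\,\text{overlap}(T).$$
Here $\text{cover}(T)$ is the $\pi$-mass of the union of the balls, and $\text{overlap}(T)$ is the sum of their $\pi$-masses minus $\text{cover}(T)$. We have $V(\{1\})=V(\{-1\})=(1-2r')(1-u)$. Every other $T$ is strictly worse:
\begin{itemize}
\item The sets $\emptyset$, $\{0\}$, $\{3\}$, $\{-3\}$ and $\{-3,3\}$ each miss a mass of at least $\min(2u,b)>u$.
\item All remaining sets have overlap at least $b$, and $r'b>r/4>(1-2r')u$.
\end{itemize}
An exact solution therefore has $T=\{1\}$ or $T=\{-1\}$. So does a greedy solution: its first choice among these subcells has the largest gain there, and any second choice would raise the objective.

Say $T=\{1\}$. Points of subcell $-3$ are at least $3.87$ from this prototype and at most $3.565$ from the decoy at $-6.5$, which is a prototype by (\ref{eq:decoy}). All other prototypes are farther away. This subcell, a fraction $u$ of the words beginning with $v$, is misclassified.
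\end{proof}

\section{Dense words in higher dimension}
\label{app:high}

Consider the construction of Section~\ref{sec:high}. Given $J$ and $\delta_0<1$, choose $L$ so that $\gamma:=\tau^L\le1/(100J)$, and set
$$\beta=\frac{\delta_0}L,\qquad q=\Big\lceil\frac{4J}{r\delta_0\beta^L}\Big\rceil .$$
Then $L\ge5$ and $(1-\beta)/q<\beta\le1/2$. We write $\|\cdot\|$ for the Hilbert norm in (\ref{eq:hilbert}).

\begin{claim}
\label{cl:embed}
The sites (\ref{eq:hilbert}) can be mapped into $\RR^p$, with $p=O_L(\log q)$, so that squared distances change by a factor in $[1-\gamma,1+\gamma]$. The image is a scaffold with $h=(1-\gamma)/\sqrt2$.
\end{claim}

\begin{proof}
Say that $\mathbf e_v$ has \emph{depth} $|v|$ and $\mathbf e_{v,w}$ has depth $|v|+1$. At depth $\ell$, a site has at most two nonzero coefficients, each equal to $a_\ell$ or $a_\ell/2$.

We first check the geometry in Hilbert space. Every site of $[v]$ is within squared distance $\tau^{|v|}$ of $F(v)$. If two addresses first differ in position $\ell$, one of them has a nonzero letter there, so the sites differ by at least $a_\ell/2$ in a coefficient of depth $\ell$. This gives (S1).

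For (S2), let $s(v,w)$ have level $j$. The direction $\mathbf e_{v,w}$ contributes $\tau^j/4$ to its squared distance from any other site. There are three cases for the rest.
\begin{itemize}
\item A bulk point has coefficient $0$ or $a_\ell$ on $\mathbf e_{(vw)|\ell}$ for $j<\ell\le j+L$, where $s(v,w)$ has $a_\ell/2$. These directions contribute $(1-\gamma)\tau^j/4$.
\item For another decoy of level $j'\le j$, its own extra direction contributes $\tau^{j'}/4\ge\tau^j/4$.
\item For a decoy of level $j'>j$, the first argument applies for $j<\ell\le\min(j',j+L)$, and its extra direction adds $\tau^{j'}/4$. The total is again at least $(1-\gamma)\tau^j/4$.
\end{itemize}
The squared distance is thus at least $(1-\gamma)\tau^j/2$. After the distortion it is at least $h^2\rho^{2j}$, as required.

It remains to construct the map. For an integer $H$, color each basis vector by its type ($\mathbf e_v$ or $\mathbf e_{v,w}$), its depth modulo $H$, and the last $H+L$ letters of its word ($v$ or $vw$, taken whole if shorter). There are at most $2H(q+2)^{H+L}$ colors. Assign to the colors unit vectors in $\RR^p$ whose pairwise inner products are at most $\zeta$ in absolute value. Random sign vectors and Hoeffding's inequality allow $p=O(\zeta^{-2}(H+L)\log q)$. Send each basis vector to the vector of its color, and extend linearly to absolutely summable combinations.

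Consider the difference of two distinct sites, and let $\ell_0$ be the least depth at which it is nonzero. Split it into a head, of depths below $\ell_0+H$, and a tail. The head has at most $4H$ terms and norm at least $a_{\ell_0}/2$. The two addresses agree before position $\ell_0$, so distinct basis vectors in the head have distinct colors. The squared norm of the head therefore changes by a factor within $1\pm4H\zeta$. The absolute values of the coefficients in the tail sum to at most $4\rho^Ha_{\ell_0}/(1-\rho)$, which is at most $60\rho^H$ times the norm of the head. Choosing $H$ large and then $\zeta$ small, in terms of $\gamma$ alone, completes the proof.
\end{proof}

\begin{claim}
\label{cl:high}
In the fine regime, if $\phi\ge(1+4\gamma)\rho$, then the misclassified dense words have measure at least $d_i-2\delta_0$.
\end{claim}

\begin{proof}
Let $U$ be the set of dense words whose letters in positions $j+1,\ldots,j+L$ are all nonzero. Then $m(U)\ge d_i-L\beta=d_i-\delta_0$. We show that at most a measure $\delta_0$ of $U$ is classified correctly.

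Let $\omega\in U$ and write $\omega|(j+L)=(\omega|j)w$. By (\ref{eq:decoy}), the decoy $s(\omega|j,w)$ is a prototype. Its squared Hilbert distance from $F(\omega)$ is at most $(1+2\gamma)\tau^j/2$. Allowing for distortion, and using $\gamma\le0.01$, the prototype $\z$ nearest to $F(\omega)$ in $\RR^p$ satisfies
\begin{equation}
\label{eq:near}
\|\z-F(\omega)\|^2\le0.53\,\tau^j .
\end{equation}
The address of $\z$ shares at least $j+3$ initial letters with $\omega$. Otherwise the directions $\mathbf e_{\omega|\ell}$ with $j+3\le\ell\le j+L$ would contribute $(\tau^2-\gamma)\tau^j>0.55\tau^j$.

For a prototype $\z$, let $U_\z$ be the set of correctly classified words of $U$ whose nearest prototype is $\z$, and suppose $U_\z\ne\emptyset$. Then $\z$ is not a decoy of level at most $j$, since such a decoy would have the wrong class (recall that $j\ge K_i$). Let $\ell\in\{j+3,j+4,j+5\}$ be the largest value for which all words of $U_\z$ share their first $\ell$ letters with the address of $\z$. Call this common prefix $v$, and let $v^-$ be $v$ without its last letter, which is nonzero. We claim that
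\begin{equation}
\label{eq:center}
\|\z-F(v^-)\|^2\le\tau^{j+1}/2=0.375\,\tau^j .
\end{equation}

Suppose first that $\ell\le j+4$. Some $\omega\in U_\z$ then departs from the address of $\z$ in position $\ell+1$. The vector $F(\omega)-F(v)$ is orthogonal to $\z-F(v)$ and has squared norm at least $\tau^\ell-\gamma\tau^j$. By (\ref{eq:near}), $\|\z-F(v)\|^2\le0.54\tau^j-\tau^\ell$. Replacing $F(v)$ by $F(v^-)$ changes one coefficient and adds at most $a_\ell^2=\tau^\ell/3$. The result is at most $(0.54-\frac23\tau^4)\tau^j<0.33\tau^j$.

Suppose next that $\ell=j+5$. If $\z\in[v^-]$, the squared distance is at most $\tau^{j+4}<0.32\tau^j$. Otherwise $\z$ is a decoy $s(v',w')$ of level $j'\in\{j+1,j+2,j+3\}$, and $v^-$ is a prefix of $v'w'$ that extends $v'$. By (\ref{eq:hilbert}), the squared distance is then $(2-\gamma)\tau^{j'}/4\le\tau^{j+1}/2$. This proves (\ref{eq:center}).

Let $Q_\z$ be the word $v^-$ padded with zeros to length $j+L$. Then
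$$m(Q_\z)\ge\beta^Lm(v^-)\ge q\beta^Lm(v)\ge q\beta^Lm(U_\z).$$
If $\omega'$ begins with $Q_\z$, then $F(\omega')-F(v^-)$ has squared norm at most $\gamma\tau^j$. It is orthogonal to $\z-F(v^-)$, because $\omega'$ and the address of $\z$ differ in position $\ell$. So the squared distance from $\z$ to $F(\omega')$ in $\RR^p$ is at most
$$(1+\gamma)\Big(1+\frac{8\gamma}3\Big)\frac{\tau^{j+1}}2<(1-\gamma)^2(1+4\gamma)^2\,\frac{\tau^{j+1}}2\le\epsilon^2 .$$
Thus $B_\epsilon(\z)$ contains the bulk part of $[Q_\z]$.

The word $Q_\z$ extends the first $j$ letters of a dense word by $L$ letters, so (\ref{eq:counts}) applies. The ball therefore contains at least $nr\,m(Q_\z)/(2J)$ points of each class. The objective charges every prototype separately for the points it wrongly covers, so (A1) gives $\sum_\z m(Q_\z)\le4J/r$. We conclude that
\[\sum_\z m(U_\z)\le\frac{4J}{rq\beta^L}\le\delta_0 .\qedhere\]
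\end{proof}

\section{The lower bounds}
\label{app:assemble}

In both constructions, we choose the signs one copy at a time. Set $M_1=1$. Given $M_i$, take $K_i$ and $\sigma_i$ from Claim~\ref{cl:few} with $M=M_i$, and then use Claim~\ref{cl:many} to set $M_{i+1}=\max(M_i,M(t_{K_i}))$. This is not circular, because $t_K$ and $M(t)$ do not depend on the signs.

For an admissible solution, call copy $i$ \emph{coarse} if $|\P|\le M_i$ and \emph{fine} if $|\P|>M_{i+1}$. At most one copy is neither. A coarse copy has $e_i\ge1/2-\delta_0$. With probability tending to one, the conclusions for the fine regime hold in every fine copy, for all admissible solutions at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta<1$. Take $\delta_0=\delta/6$, $J=\lceil1/\delta_0\rceil$, $\theta\le\delta_0$, and the scaffold of Claim~\ref{cl:embed}. Since $L$ and $\beta$ depend only on $\delta$, the dimension is $O_\delta(\log(1/r))$.

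The logarithms of the phases are spaced by $\log(1/\rho)/J>0.14/J>4\gamma$. So at most one copy violates the hypothesis of Claim~\ref{cl:high}. Every other fine copy satisfies, by Claims~\ref{cl:sparse} and~\ref{cl:high},
$$e_i\ge1-(1-r)\alpha_i-3\delta_0\ge r-3\delta_0,$$
and the $\alpha_i$ of the fine copies sum to at most $2J|\P|/n$. Averaging, with at most two exceptional copies, gives
$$\bar e\ge r-5\delta_0\qquad\text{and}\qquad\bar e\ge\frac12-\frac{2|\P|}n-5\delta_0 .$$
If $|\P|>M:=M_{J+1}$, then all copies are fine and $\bar e\ge1-2|\P|/n-5\delta_0$. Substituting these three bounds in (\ref{eq:risk}) yields (a), (b) and (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Take the scaffold of Section~\ref{sec:line} and $J=1000$. Since $\log(14/11)/\log100>0.052$, at least 52 copies have $\phi\ge11/14$, and at least 51 of those are coarse or fine. By Claims~\ref{cl:sparse} and~\ref{cl:line}, the fine ones satisfy
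$$e_i\ge ud_i+r(1-d_i)-\delta_0\ge r/4-\delta_0 .$$
The coarse ones also have $e_i\ge r/4-\delta_0$. Hence $\bar e\ge r/80-\delta_0$, and (\ref{eq:risk}) gives the theorem when $\delta_0$ and $\theta$ are at most $r(1-2r)/800$.
\end{proof}

\section{The upper bounds}
\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Write $\psi(\x)=P(Y=1\mid X=\x)$.

(i) Every training location with a strict majority label is a prototype for that label. Let $S$ be the set of atoms of $X$. At each $\x\in S$, the conditional error tends to $\min(\psi,1-\psi)\le2\psi(1-\psi)$.

Off $S$, we use the standard fact that $E|f(X')-f(X)|\to0$ for every bounded measurable $f$, where $X'$ is the training point nearest to $X$, with ties broken by index \citep{Devroye81,DGL96}. Take $f$ to be the indicator of $S$. Then, apart from an event of vanishing probability, $X\notin S$ implies $X'\notin S$. In that case $X'$ is almost surely observed only once, and the PVM agrees with 1-NN. Taking $f=\psi$ shows that the error off $S$ tends to $E[2\psi(1-\psi);X\notin S]$. Finally, $E[2\psi(1-\psi)]\le2r(1-r)$ by Jensen's inequality.

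(ii) By inner regularity, the two Bayes regions contain disjoint compact sets $S_{-1},S_1$ with $P(X\notin S_Y)\le2r$. Fix $\epsilon$ smaller than the distance between them. As a comparison solution, take for each class $y$ a maximal $\epsilon$-separated subset of the training locations in $S_y$. Its size is bounded. An observation with $\x_i\in S_{y_i}$ contributes nothing to its objective. Any other observation contributes at most $1+3^p$, by a volume argument. So the optimal objective is at most $(2(3^p+1)r+o_P(1))n$.

The number of training errors is at most the objective, since a point covered by its own class only is classified correctly. Also $\Obj(\P)\le n$ gives $|\P|\le\sqrt n$. The rule is thus determined by one of $e^{O(\sqrt n\log n)}$ lists of indices and classes. Applying Hoeffding's inequality to the observations outside each list, and then a union bound, shows that the risk exceeds the training error rate by at most $o_P(1)$.

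(iii) Let $g$ be the density of $X$ multiplied by $2\psi-1$, and let $\x$ be a Lebesgue point of $g$ with, say, $g(\x)>0$. For small $\epsilon$, we have $\int_{B_\epsilon(\z)}g\ge c\,\epsilon^p$ for all $\z$ within $3\epsilon$ of $\x$, where $c>0$. Balls form a Vapnik--Chervonenkis class, so their class counts are uniformly within $O_P(\sqrt n)=o_P(n\epsilon^p)$ of their means. Hence, with probability tending to one, $G_1(\z)>0>G_{-1}(\z)$ for all these $\z$. In particular, $B_\epsilon(\x)$ contains a training point $\z_0$.

Some prototype of class $1$ lies within $2\epsilon$ of $\z_0$, since otherwise adding $\z_0$ would lower the objective by $G_1(\z_0)$. The prototype nearest to $\x$ is therefore within $3\epsilon$ of it, and has class $1$ by (A2). The case $g(\x)<0$ is symmetric, and dominated convergence finishes the proof.
\end{proof}

\end{document}
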